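# A sharp threshold for sample deconvolution with fewer samples than cell types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting unknowns suggests that unmixing a tissue takes more samples than there are cell types. We determine how far this condition can be relaxed if only the mixing proportions are wanted. We consider a fixed number $M$ of samples, $n\to\infty$ random cell types, and $N$ genes whose expression levels are independent gamma variables with unit mean and unknown type-specific variances. For compactly supported priors of bounded variation and any fixed positive level of Gaussian noise, reconstruction of all proportions has a sharp threshold at $\ln N\sim(2-1/M)[(M+1)!\,n]^{1/M}\ln n$. Without noise, and for $M\ge2$, the factor $2-1/M$ becomes $1-1/M$. For a single noisy sample and a uniform prior, we also find which types can be resolved to high accuracy below the threshold. When $\ln N$ is $\tau$ times its critical value, they make up a fraction $1-\sqrt{1-\tau^2}$ of all types.

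## I. Introduction

A biopsy contains cells of many types, and an expression measurement pools the transcripts of all of them. Biopsies are scarce, but each one yields readings for many genes. It is therefore natural to ask whether genes can make up for missing samples.

Let $p_a^\mu$ be the proportion of cell type $a$ in sample $\mu$, and $x_i^a$ the expression level of gene $i$ in that type. With $n$ types, $M$ samples and $N$ genes, the measurements are

$$X_i^\mu=\sum_{a=1}^n p_a^\mu x_i^a+\xi_i^\mu ,\tag{1}$$

where $\xi_i^\mu$ is noise. Riedel and Berg [1] studied the inversion of (1) as a Bayesian problem. They traced the usable information to the variation of proportions between samples, and obtained the condition $M>n$ by comparing the numbers of equations and unknowns. Their calculation uses Gaussian priors, though their framework allows any prior and lets each type have its own unknown variance.

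For independent non-Gaussian expression levels, (1) is an instance of independent component analysis. There the mixing matrix can be identifiable from infinitely many observations even when $M<n$ [2, 3]. The cost in observations is much less well understood. Goyal, Vempala and Xiao [4] give upper bounds that assume a well-conditioned tensor flattening. Anderson et al. [5] give an exponential lower bound in fixed dimension. Among about $k^2$ random directions they find two subsets which, with specially chosen Poisson sources, produce laws exponentially close in $(k/\ln k)^{1/M}$. Xiao et al. [6] treat $M=2$ with equally spaced columns and one unknown rotation angle, and leave the exponent of the sample size open. None of these results locates a threshold for typical mixtures.

Here we locate it, including its constant, for gamma-distributed expression levels. We first prove a lower bound that holds for every method and for typical draws from the prior. We then give an algorithm that attains the bound. Finally we determine the whole learning curve for a single sample, where there is no variation between samples to learn from. All results concern the proportions. For $M<n$, equation (1) leaves the individual $x_i^a$ underdetermined even when $\mathbf p$ is known.

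A heuristic count anticipates the answer. Averaging over genes eliminates the $nN$ expression levels and leaves about $(M+1)n$ unknown proportions and variances. The equations are now the joint cumulants of the $M$ samples, of which there are about $K^M/M!$ up to order $K$. The two numbers balance at

$$K_*=[(M+1)!\,n]^{1/M}.\tag{2}$$

The threshold should thus be the number of genes at which cumulants of order $K_*$ become measurable. The principle that a moment order sets the sample size is familiar from mixture models and orbit recovery [7, 8]. For exact moments, the count is justified by the theorem of Alexander and Hirschowitz [9] and the corresponding uniqueness theorem [10]. These algebraic statements give no error bounds as $n$ grows. Our main task is to make both sides of the count quantitative.

## II. Bayesian model for deconvolution from few samples

The $x_i^a$ are independent gamma variables with mean $1$ and unknown variance $1/s_a$. The residuals $\xi_i^\mu$ are independent centred Gaussians of known variance $\sigma^2\ge0$. Each type has an abundance vector $u_a\in\mathbb R_+^M$, and

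$$p_a^\mu=u_a^\mu/U^\mu,\qquad U^\mu=\sum_a u_a^\mu .$$

We write $u_a=s_aw_a$ and call $\theta=(w_a,s_a)_{a\le n}$ the configuration.

The pairs $(w_a,s_a)$ are drawn independently from a known density $P_0$. We assume that $P_0$ has compact support in $(0,\infty)^M\times[1,\infty)$, and that its total variation along lines parallel to the axes is uniformly bounded. In particular $P_0$ is bounded. Independent uniform or truncated Gaussian laws for $u_a^\mu$ and $s_a$ are examples. Rescaling $w$ does not change $\mathbf p$, so we take the support to lie in $\Omega=[c_0,\frac12]^M\times[1,C_0]$.

We fix $M$, $\sigma$ and $P_0$ and let the known number $n$ tend to infinity. Put $\nu=2$ if $\sigma>0$ and $\nu=1$ if $\sigma=0$. The case $M=1$, $\sigma=0$ is excluded throughout. The number of genes scales as

$$\ln N=(\tau+o(1))\Big(\nu-\frac1M\Big)K_*\ln n,\qquad \tau>0 .\tag{3}$$

An estimator maps the data to a list of $n$ vectors $\hat p_b\in\mathbb R^M$. Since proportions are of order $1/n$, we say that type $a$ is *resolved to accuracy* $\rho$ if $\min_b n|\hat p_b-p_a|\le\rho$. We abbreviate "with probability tending to one" by whp. This probability includes the draw of $\theta$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

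**Theorem 1.** *In this model:*

*(a) If $\tau>1$, there are $c>0$ and an estimator that whp resolves all $n$ types to accuracy $N^{-c}$.*

*(b) If $\tau<1$, there is $c>0$ such that, for any $\rho=o(n^{-1/M})$, every estimator whp fails to resolve at least $cn$ types to accuracy $\rho$.*

The scale in (b) is the largest possible, because a fixed grid of $n$ points achieves accuracy $Cn^{-1/M}$ without using the data. Solving (3) for $n$ at $\tau=1$, the condition $n<M$ is replaced by

$$n<\frac{1+o(1)}{(M+1)!}\left[\frac{\ln N}{(\nu M-1)\ln\ln N}\right]^M .\tag{4}$$

**Theorem 2.** *Let $M=1$, $\sigma>0$ and $\tau<1$, so that $\ln N\sim2\tau n\ln n$. Suppose that $w_a$ is uniformly distributed on an interval, and let $y_a$ be its image under the increasing affine map of that interval onto $[-1,1]$. Fix $\varepsilon>0$.*

*(a) There are $c>0$ and an estimator that whp resolves every type with $|y_a|\ge\sqrt{1-\tau^2}+\varepsilon$ to accuracy $e^{-cn}$.*

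*(b) Every estimator whp resolves no type with $|y_a|\le\sqrt{1-\tau^2}-\varepsilon$ to accuracy $e^{-\ln^4n}$.*

The optimal expected fraction of types resolved to accuracy $e^{-\ln^4 n}$ therefore tends to $1-\sqrt{1-\tau^2}$.

## III. Cumulants and the theoretical limit of reconstruction

For a multi-index $\alpha$, define the moments and their normalised versions

$$m_\alpha=\sum_as_aw_a^\alpha,\qquad \tilde m_\alpha=\sum_as_av_a^\alpha,\qquad v_a^\mu=\frac{n\,w_a^\mu}{U^\mu}.$$

The $v_a$ are bounded, and $U^\mu$ is a moment of order one. Given $\theta$, the vectors $Y_i=n^{1-\nu/2}(X_i^\mu-1)_{\mu\le M}$ are independent, with cumulant generating function

$$\Lambda(t)=\frac{\sigma^2}{2}\,t\cdot t+\sum_as_a\sum_{k\ge2}\frac1k\Big(\frac{t\cdot v_a}{n^{\nu/2}}\Big)^k .\tag{5}$$

Apart from the noise term, the coefficient of $t^\alpha$ with $|\alpha|=k\ge2$ is $n^{-\nu k/2}\,\tilde m_\alpha\,(k-1)!/\alpha!$. This is the standard correspondence between gamma convolutions and moment problems [11]. The first lemma shows that the data reveal the moments up to order $\tau K_*$ and essentially nothing else.

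**Lemma 1.** *Fix $\kappa>0$ and let $K=\lfloor\kappa K_*\rfloor$.*

*(a) If $\kappa<\tau$, all $\tilde m_\alpha$ with $1\le|\alpha|\le K$ can be estimated whp within $N^{-c}$.*

*(b) Let $\kappa>\tau$ and fix $c_1>0$. Suppose $\theta,\theta'\in\Omega^n$ have equal moments up to order $K$, and $\sum_as_aw_aw_a^{\mathsf T}\succeq c_1nI$. Then the total variation distance between their data distributions tends to zero, uniformly over such pairs.*

*Proof.* By (3), $(n^\nu/K)^K=N^{\kappa/\tau+o(1)}$ and $e^{CK\ln\ln n}=N^{o(1)}$.

(a) We work with power series modulo terms of degree above $K$, and use the submultiplicative norm $\|g\|_*=\sum|g_\alpha|K^{|\alpha|/2}$. By (5), $\|\Lambda\|_*\le CK$ and $\mathbb E\,e^{2\sqrt K|Y|_1}\le e^{CK}$. Let $\hat F(t)=N^{-1}\sum_ie^{t\cdot Y_i}$. Since $K^{|\alpha|/2}|Y^\alpha|/\alpha!\le e^{\sqrt K|Y|_1}$, bounding the variance of each coefficient gives
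$$\mathbb E\|\hat F-e^\Lambda\|_*\le N^{-1/2}e^{CK}.$$
Hence whp $e^{-\Lambda}\hat F-1$ has norm at most $N^{-1/2}e^{CK}$. The same bound, up to a factor two, holds for $\ln(e^{-\Lambda}\hat F)=\ln\hat F-\Lambda$. As $(k-1)!/\alpha!\ge1/k$, the coefficients of $\ln\hat F$ give each $\tilde m_\alpha$ with error at most
$$N^{-1/2}e^{CK}(n^\nu/K)^{K/2}\le N^{-c}.$$
For $|\alpha|=1$ we have $\tilde m_\alpha=n$ exactly.

(b) Let $f,f'$ be the two densities of $Y$, and put $r=\sqrt K\ln n=o(n^{\nu/2})$. For real $|t|\le cn^{\nu/2}$, the Hessian of $\Lambda$ lies between $cI$ and $CI$. So for each $|y|\le r$ there is a real $t$ with $\nabla\Lambda(t)=y$ and $|t|\le Cr$. The law tilted by $e^{t\cdot Y}$ has mean $y$ and bounded covariance.

The tilted density at $y$ is at least $c$. For $\sigma>0$ the tilted law is a convolution with a Gaussian, and we apply Jensen's inequality to the exponential in the Gaussian kernel. For $\sigma=0$ the law is log-concave, since $s_a\ge1$. Its log-density at the mean is then at least minus its entropy, and the entropy is at most that of a Gaussian with the same covariance. In both cases $f(y)\ge c\,e^{\Lambda(t)-t\cdot y}$. Fourier inversion now gives

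$$\frac{|f(y)-f'(y)|}{f(y)}\le Ce^{-\Lambda(t)}\int\big|e^{\Lambda(t+i\omega)}-e^{\Lambda'(t+i\omega)}\big|\,d\omega .$$

For $|\omega|\le r$, equality of the moments implies
$$|\Lambda-\Lambda'|\le Cn\,(Cr/n^{\nu/2})^K=N^{-\kappa/(2\tau)+o(1)}.$$
For $|\omega|>r$, we bound $|e^{\Lambda(t+i\omega)-\Lambda(t)}|$ by $e^{-\sigma^2|\omega|^2/2}$ if $\sigma>0$, and by $(1+c|\omega|^2/n)^{-cn}$ if $\sigma=0$. The second bound follows from the gamma characteristic function, because at least $cn$ types have $|\omega\cdot v_a|\ge c|\omega|$. The same bounds hold for $\Lambda'$, so this region contributes at most $e^{-cr^2}$.

By Chernoff's bound, both laws give mass at most $e^{-cr^2}$ to $|y|>r$. Since $r^2/\ln N\to\infty$, their squared Hellinger distance is at most $N^{-\kappa/\tau+o(1)}=o(1/N)$. The claim follows by subadditivity over the $N$ genes. ∎

**Reduction to moments.** Fix $\kappa>\tau$ and let $\mathbf m=(m_\alpha)_{|\alpha|\le K}$. The matrix condition in Lemma 1(b) holds whp for small $c_1$. At a cost $o(1)$ in probability, we may therefore generate the data from a second configuration, drawn from the prior conditioned on $\mathbf m$. Fixing the best value of this extra randomness makes the estimator a function of $\mathbf m$.

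Since $\mathbf m$ includes $U^\mu$, we obtain estimates $\hat u_b^\mu=U^\mu\hat p_b^\mu$ of the abundances. Smooth functions of $\mathbf m$ approximate these in probability. After enlarging $\rho$ by a constant factor, it thus suffices to prove our lower bounds for smooth functions $\hat u_b(\mathbf m)$, with "resolved" meaning $\min_b|\hat u_b-u_a|\le\rho$.

**Motions that preserve the moments.** We encode a tangent vector $(\dot w_a,\dot s_a)_a$ as $j=(\dot s_a,Ks_a\dot w_a)_a\in\mathbb R^{(M+1)n}$. It leaves the moments up to order $k$ stationary exactly when $j$ is orthogonal to

$$J_k=\big\{(f(w_a),K^{-1}\nabla f(w_a))_a:\ f\text{ a polynomial of degree}\le k\big\}.$$

Let $\Pi_k$ be the orthogonal projection onto $J_k^\perp$. It does not depend on the $s_a$.

For $k\le CK$, the entries of $\Pi_k$ agree almost everywhere with rational functions of degree at most $CK$ in each coordinate. To see this, choose monomials whose images form a basis of $J_k$ for generic $w$, and use these images as the columns of a matrix $J$. Then
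$$1+x^{\mathsf T}(I-\Pi_k)x=\frac{\det\big(J^{\mathsf T}(I+xx^{\mathsf T})J\big)}{\det(J^{\mathsf T}J)} .$$
By the Cauchy–Binet formula, both determinants are quadratic in the maximal minors of $J$. Only $M+1$ rows depend on a given $w_b$, so each minor has degree at most $(M+1)k$ in it.

We will integrate by parts along such motions, as in the proof of the van Trees inequality [12]. Let $l$ be one of the coordinates of type $b$. Let $V_l$ be a bounded function on $\Omega^n$ that is rational of degree at most $D$ in this coordinate. For smooth $\Psi$,

$$|\mathbb E\,V_l\,\partial_l\Psi|\le C(1+D)\,\|\Psi\|_\infty\ \mathbb E'\sup_l|V_l| .\tag{6}$$

Here the supremum is over the coordinate $l$, and $\mathbb E'$ draws type $b$ uniformly from $\Omega$ and the other types from $P_0$. Indeed, $V_l$ has at most $2D+1$ monotone pieces on each line. The product $V_lP_0$ thus has variation at most $C(1+D)\sup_l|V_l|$ there, and (6) follows by integrating by parts on each line.

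*Proof of Theorem 1(b).* Take $\tau<\kappa<1$. Let $\ell$ be an odd integer asymptotic to a small positive multiple of $K$, and put $k=K+2M\ell$. The multiple is chosen so that $(k+\ell)/K_*$ has a limit below one. Then

$$\operatorname{tr}\Pi_{k+\ell}\ge(M+1)n-\binom{k+\ell+M}{M}\ge cn .$$

*Step 1: many variances can move.* Let $e_{a0}$ and $e_{a\mu}$ be the unit vectors of the value and gradient coordinates of type $a$. Put $q_a=\langle e_{a0},\Pi_ke_{a0}\rangle=\operatorname{dist}(e_{a0},J_k)^2$.

By the product rule, multiplication by a polynomial $g$ induces a block-diagonal map $L_g$ on $\mathbb R^{(M+1)n}$, with $L_gJ_k\subset J_{k+\deg g}$. Its block at $b$ has norm at most $|g(w_b)|+|\nabla g(w_b)|/K$. Take $g(w)=T_\ell(w^\mu-w_a^\mu)$, where $T_\ell$ is the Chebyshev polynomial. Its argument lies in $[-\frac12,\frac12]$, so $\|L_g\|\le C$. Moreover $L_ge_{a0}=\pm(\ell/K)e_{a\mu}$. Hence each of the $M+1$ diagonal entries of $\Pi_{k+\ell}$ at $a$ is at most $Cq_a$, and

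$$\sum_aq_a\ge cn .\tag{7}$$

*Step 2: the motion can be localised.* Let $\chi(t)=(T_\ell(t)/(\ell t))^2$. Then $\chi(0)=1$ and $\chi'(0)=0$. From $T_\ell(t)=\pm\sin(\ell\arcsin t)$ we get $|\chi|+|\chi'|/K\le C(1+K|t|)^{-2}$ for $|t|\le\frac12$.

Put $\chi_a(w)=\prod_\mu\chi(w^\mu-w_a^\mu)$, and let $V^a$ be the vector field encoded by $L_{\chi_a}^{\mathsf T}\Pi_ke_{a0}$. Since $L_{\chi_a}J_K\subset J_k$, this field leaves $\mathbf m$ stationary, and with it every $\hat u_b$. Its components satisfy

$$\dot s_a=q_a,\qquad|\dot s_b|+K|\dot w_b|\le C\prod_\mu\big(1+K|w_b^\mu-w_a^\mu|\big)^{-2}.\tag{8}$$

We apply (6) to each component. For $b\ne a$, the coordinate $s_b$ has $D=0$ and contributes at most $CK^{-M}\|\Psi\|_\infty$. Each coordinate $w_b^\mu$ has $D\le CK$ and contributes at most $CK^{1-M}\|\Psi\|_\infty$. The coordinates of type $a$ contribute at most $C\|\Psi\|_\infty$. Since $n\le CK^M$, the derivative of $\Psi$ along $V^a$ obeys

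$$|\mathbb E\,V^a\Psi|\le CK\|\Psi\|_\infty .\tag{9}$$

*Step 3: a test function.* Choose a smooth $g$ on $\mathbb R^M$ with $g(u)=u^1$ for $|u|\le1$ and $g=0$ for $|u|\ge2$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ for $|u|\le5$ and to $1$ for $|u|\ge6$. With $e_1$ the first unit vector of $\mathbb R^M$, set

$$\psi(u)=\rho\sum_bg\Big(\frac{u-\hat u_b}{\rho}\Big)\prod_{b'\ne b}\zeta\Big(\frac{\hat u_b-\hat u_{b'}}{\rho}\Big),\qquad Z=\frac1n\sum_a|\nabla\psi(u_a)-e_1|^2 .$$

The nonzero terms of $\psi$ have disjoint supports. Therefore $|\psi|\le C\rho$, $|\nabla\psi|\le C$ and $|\nabla^2\psi|\le C/\rho$.

Along $V^a$ we have $\dot u_a=q_aw_a+O(1/K)$. By (7) and $w_a^1\ge c_0$,
$$\frac1n\sum_aV^a[\psi(u_a)]\ge c-C\sqrt Z-C/K .$$
For a small constant $z_0$, the right side is at least $c/2$ when $Z\le2z_0$. Let $H$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,z_0]$ and to $0$ beyond $2z_0$. By (8), $\mathbb E|V^aZ|\le C/(n\rho)$. Applying (9) to $\Psi=\psi(u_a)H(Z)$ and averaging over $a$ yields

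$$\mathbb P(Z\le z_0)\le CK\rho+C/n\to0 .\tag{10}$$

*Step 4: success would make $Z$ small.* Suppose that at most $\gamma n$ types are unresolved. The expected number of types within $20\rho$ of another type is at most $Cn^2\rho^M=o(n)$. Assign to each remaining resolved type an estimate within distance $\rho$. The assigned estimates are at least $18\rho$ apart, and whp at most $(\gamma+o(1))n$ estimates are unassigned. Each unassigned estimate lies within $6\rho$ of at most one assigned estimate.

Thus $\nabla\psi(u_a)=e_1$ for all but $(2\gamma+o(1))n$ types, and $Z\le C\gamma+o(1)$. For a small constant $\gamma$, this event has vanishing probability by (10). ∎

## IV. A deconvolution algorithm that reaches the limit

Fix $\kappa<\tau$ and a set $\mathcal G\subset\Omega^n$ that contains $\theta$ whp. We specify $\mathcal G$ below, and always require its members to satisfy $|U^\mu/n-\mathbb Eu_1^\mu|\le n^{-1/3}$.

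The algorithm estimates the $\tilde m_\alpha$ as in Lemma 1(a). It then searches a fixed countable dense subset of $\mathcal G$ for a configuration that matches the estimates within $2N^{-c}$, and outputs the proportions of the first match. A match exists whp.

For the analysis, multiply the coordinates $w^\mu$ of the match by factors $1+O(n^{-1/3})$ so that its totals $U^\mu$ equal the true ones. This changes neither its proportions nor its $\tilde m_\alpha$. Since $C^K=N^{o(1)}$, the resulting configuration $\theta'$ satisfies whp

$$\max_{1\le|\alpha|\le K}|m_\alpha(\theta)-m_\alpha(\theta')|\le\delta:=N^{-c}.\tag{11}$$

Let $\|f\|$ be the sum of the absolute values of the coefficients of a polynomial $f$. If $f$ has degree at most $K$ and no constant term, (11) gives

$$\Big|\sum_as_af(w_a)-\sum_as'_af(w'_a)\Big|\le\delta\|f\|.\tag{12}$$

To deduce that $\theta'$ is close to $\theta$, we need polynomials of moderate norm that single out one type. We measure norms in powers of $\Gamma=(\ln n)^{K_*}$. This quantity eventually exceeds $n^C$ and $C^{K_*}$, and yet $\Gamma=N^{o(1)}$.

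Given $\epsilon,A>0$, call a set $W$ of $n$ points in $[c_0/2,1]^M$ *regular* if:

- **(R1)** Its points are at least $n^{-4}$ apart.
- **(R2)** On every subset $B\subset W$, any values bounded by one are interpolated by a polynomial of degree at most $A|B|^{1/M}$ and norm at most $\Gamma^A$.
- **(R3)** On $W$, any values and gradients bounded by one are interpolated by a polynomial without constant term, of degree at most $(1+\epsilon)K_*$ and norm at most $\Gamma^A$.

A configuration is regular if $W=\{w_a\}$ is regular and all $s_a$ lie in $[1,C_0]$.

We use the following standard device. Let $z\in[0,1]^M$ be at distance at least $r$ from a set $B$, where $r\le1$. Let $g$ interpolate the values of $|w-z|^{-2}$ on $B$. Then

$$1-|w-z|^2g(w)\tag{13}$$

equals one at $z$ and vanishes on $B$. If $g$ also interpolates the gradients, (13) vanishes *doubly* on $B$, that is, together with its gradient. The data to be interpolated are at most $2r^{-3}$.

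**Lemma 2.** *For every $\epsilon>0$ there is $A$ such that whp $\theta$ is regular, and remains so when the coordinates $w^\mu$ are rescaled by any factors in $[\frac12,2]$.*

*Proof.* A union bound shows that whp the points are $n^{-3}$ apart. Rescaling changes distances by bounded factors, and the norms in question by at most $C^{K_*}$. It therefore suffices to prove (R2) and (R3) for $\theta$ itself.

Let $P$ be a polynomial in $l$ variables, of degree at most $k\ge1$ in each, and let $P_\alpha$ be any nonzero coefficient. Then

$$\int_{[0,1]^l}|P|^{-1/(2k)}\le C^l\,|P_\alpha|^{-1/(2k)} .\tag{14}$$

For $l=1$, write $P=a\prod_j(x-z_j)$. We have $|P_\alpha|\le2^k|a|\prod_j\max(1,|z_j|)$, and $|x-z|\ge\frac12\max(1,|z|)\min(1,|x-z|)$ on $[0,1]$. Hence $|P(x)|\ge4^{-k}|P_\alpha|\prod_j\min(1,|x-z_j|)$, and Hölder's inequality gives (14). The general case follows by integrating one variable at a time.

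*Property (R2).* For $1\le b\le n$, let $k_b=\lceil b^{1/M}\rceil$ and fix $b$ distinct monomials of degree at most $k_b$ in each variable. Evaluating them on a $b$-point subset $B$ gives a square matrix. Its determinant is a polynomial in the points with coefficients $\pm1$. By (14), it has modulus below $t^{2k_bb}$ with probability at most $(Ct)^b$.

Take $t=c(b/n)^2$ with $c$ small. There are at most $(en/b)^b$ subsets of size $b$, so the total failure probability is at most $\sum_{b\le n}(b/2n)^b\to0$. Thus whp every such determinant has modulus at least $\beta^b$, where $\beta=t^{2k_b}$.

Let $D_j$ be the largest modulus of a $j\times j$ minor, with $D_0=1$. Since $D_j\le b^j$ and $D_b\ge\beta^b$, some $j>b/2$ has $D_j/D_{j-1}\ge\beta^2/b$. By Cramer's rule, the inverse of the submatrix attaining $D_j$ has entries at most $b\beta^{-2}$. So on more than half of $B$ we can interpolate with norm at most $b^3\beta^{-2}$.

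For any $z\in W\setminus B$, (13) now gives a polynomial that equals one at $z$ and vanishes on more than half of $B$. Its degree is at most $Cb^{1/M}$, and its norm is at most $n^C(Cn/b)^{Cb^{1/M}}$. Repeat this on the rest of $B$ and multiply the resulting polynomials. The successive sizes satisfy $b_i\le2^{-i}b$. The product therefore has degree at most $Cb^{1/M}$, and the logarithm of its norm is at most
$$C\ln^2n+C\sum_ib_i^{1/M}\ln(Cn/b_i)\le CK_* .$$
Applying this construction to $B\setminus\{z\}$ for each $z\in B$ gives a Lagrange basis on $B$, which proves (R2).

*Property (R3).* Let $k=\lceil K_*\rceil$, so that $\binom{k+M}{M}>(M+1)n$. For each $a$ there is a polynomial $f_a$ of degree at most $k$ that vanishes doubly at all $w_b$ with $b\ne a$. Choose it as a measurable function of those points, with largest coefficient of modulus one.

Call $a$ bad if $|f_a(w_a)|<(\ln n)^{-2k}$. By (14) this has probability at most $C/\ln n$, so whp only $o(n)$ types are bad. For good $a$, multiplying $f_a$ by a suitable affine function produces any bounded value and gradient at $w_a$, with norm at most $\Gamma^C$. We can therefore interpolate values and gradients on the good points.

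For bad $a$, we replace $f_a$ by a product of two polynomials. The first is (13) with $z=w_a$, vanishing doubly on the good points. The second is the square of the Lagrange polynomial of $w_a$ within the set of bad points, which has degree $o(K_*)$ by (R2).

Now every $f_a$ vanishes doubly on $W\setminus\{w_a\}$. It has degree at most $(1+o(1))K_*$, norm at most $\Gamma^C$, and $|f_a(w_a)|\ge\Gamma^{-C}$. Multiplying $w^1f_a$ by affine functions and summing over $a$ proves (R3). ∎

Property (R3) excludes nearby competitors of $\theta$. To exclude distant ones, we show that each misplaced type imposes an extra constraint on $\theta$. This is a quantitative counterpart of the idea that spare equations force uniqueness [13].

**Lemma 3.** *Let $\kappa=1+3\epsilon$, let $A$ be as in Lemma 2, and let $\delta=N^{-c}$ for a fixed $c>0$. Whp $\theta$ has the following property. Every regular $\theta'$ that satisfies (11) can be relabelled so that $|\theta-\theta'|_\infty\le2\Gamma^{A+1}\delta$.*

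*Proof.* We may assume that $\theta$ is regular. Let $b=\lceil\gamma n\rceil$, with $\gamma\in(0,1)$ so small that $Ab^{1/M}\le\epsilon K_*$. Consider a set $B'\subset W'$ of at most $b$ points, and a point $z\in B'$ at distance at least $r$ from $W$, where $r\le1$.

Multiply three factors: the polynomial (13) vanishing doubly on $W$, the Lagrange polynomial of $z$ in $B'$, and $w^1/z^1$. The product $f_z$ has degree at most $K$ and no constant term. It satisfies

$$f_z(z)=1,\qquad f_z=0\text{ on }B'\setminus\{z\},\qquad f_z=0\text{ doubly on }W,\qquad\|f_z\|\le\Gamma^{C_1}r^{-3}.\tag{15}$$

Put $r_0=\Gamma^{-C_1-2A-4}$, and call a point of $W'$ *far* if its distance from $W$ is at least $r_0$.

*Step 1: whp no competitor has $b$ far points.* Let $\mathcal Z$ be the set of regular pairs $(\theta,\theta')$ that satisfy (11) and for which $w'_1,\dots,w'_b$ are far. By relabelling, it suffices to show that the projection of $\mathcal Z$ onto $\theta$ has vanishing prior probability.

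Write $d=(M+1)n$. Split the $2d$ variables into $\eta=(\theta,s'_1,\dots,s'_b)$ and the remaining $d-b$ variables $\eta'$. Let $G(\eta,\eta')$ be the vector of moment differences in (11). Pairing $\partial_\eta G\,\dot\eta$ with the coefficients of a polynomial $f$ gives
$$\sum_a\big[\dot s_af(w_a)+s_a\dot w_a\cdot\nabla f(w_a)\big]-\sum_{j\le b}\dot s'_jf(w'_j).$$
At a point of $\mathcal Z$, the polynomials (15) isolate each $\dot s'_j$. Once these are bounded, the polynomials of (R3) bound each component of $\dot\theta$. Hence
$$|\dot\eta|_\infty\le\Gamma^C|\partial_\eta G\,\dot\eta|_\infty .$$

The first two derivatives of $G$ are bounded by $n^C$. Partition the parameter space into boxes of side $\delta$ in $\eta'$ and side $\Gamma^{-C'}$ in $\eta$, with $C'$ large. There are at most $\Gamma^{Cn}\delta^{-(d-b)}$ boxes. For two points of $\mathcal Z$ in the same box, Taylor's formula gives
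$$2\delta\ge\Gamma^{-C}|\Delta\eta|_\infty-n^C|\Delta\eta|_\infty^2-n^C\delta ,$$
so $|\Delta\eta|_\infty\le\Gamma^{C}\delta$. The projection of $\mathcal Z$ onto $\theta$ therefore has volume at most
$$\Gamma^{Cn}\,\delta^{-(d-b)}\,(\Gamma^C\delta)^d\le(\Gamma^C\delta^\gamma)^n .$$
The prior density is at most $C^n$, and $\Gamma^C\delta^\gamma\to0$. This proves the claim.

*Step 2: every point of $W'$ is close to $W$.* Let $B'$ be the set of all far points, which now has fewer than $b$ elements. For $z\in B'$, put $r=\min(1,\operatorname{dist}(z,W))$ and insert $f_z$ into (12). The points of $W$ and the other far points contribute nothing. The points of $W'$ that are not far contribute at most $n^Cr_0^2\|f_z\|$, by double vanishing. Hence
$$1\le\Gamma^{C_1}r^{-3}(\delta+n^Cr_0^2),$$
which gives $r\le\Gamma^{-A-2}$. By (R1), we can then relabel $\theta'$ so that $e=\max_a|w'_a-w_a|\le\Gamma^{-A-2}$.

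*Step 3: the final error.* Insert the polynomials of (R3) into (12), and expand $f(w'_a)$ to first order around $w_a$. This bounds both $e$ and $\max_a|s'_a-s_a|$ by $\Gamma^{A+1}(\delta+e^2)$. Since $\Gamma^{A+1}e\le\frac12$, the lemma follows. ∎

*Proof of Theorem 1(a).* Choose $\epsilon$ with $\kappa=1+3\epsilon<\tau$, and require the members of $\mathcal G$ to have the property in Lemma 2. Then whp $\theta'$ is regular and satisfies (11). By Lemma 3 it lies within $2\Gamma^{A+1}\delta=N^{-c+o(1)}$ of $\theta$ after relabelling. The vectors $np_a$ obey the same bound up to a constant factor. ∎

## V. Learning curve for a single sample

We now prove Theorem 2. Here $K_*=2n$ and $K=\lfloor2\kappa n\rfloor$. Passing between polynomials in $w$ and in $y$ changes norms by at most $C^n$.

The boundary between the two classes of types comes from Rakhmanov's constrained equilibrium measure [14]. Kuijlaars [15] used this measure to determine which eigenvalues the Lanczos iteration finds, and part (a) adapts that idea. Part (b) shows that no statistical method can cross the same boundary.

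For $0<t<1$, put $r_t=\sqrt{1-t^2}$ and define on $(-1,1)$

$$h_t(y)=\int_0^t\frac{\mathbf 1\{|y|<r_{t'}\}}{\pi\sqrt{r_{t'}^2-y^2}}\,dt'=\frac1\pi\arcsin\min\Big(1,\frac{t}{\sqrt{1-y^2}}\Big).$$

This density has mass $t$. It is at most $\frac12$, and equals $\frac12$ for $|y|\ge r_t$. The logarithmic potential of an arcsine law is constant on its support and strictly larger outside. Hence the continuous function
$$\Phi_t(y)=\int\ln|y-z|\,h_t(z)\,dz$$
equals a constant $\phi_t$ on $[-r_t,r_t]$ and exceeds it elsewhere.

Let $S\subset[-2,2]$ be a multiset, and let $n'\le2n$. Suppose $S$ has *discrepancy* at most $D\ge1$ from $n'h_t$, meaning that its count in every interval differs from $n'\int h_t$ by at most $D$. Integration by parts gives, for $|y|\le2$,

$$\sum_{z\in S}\ln\max(|y-z|,n^{-5})=n'\Phi_t(y)+O(D\ln n).\tag{16}$$

*Proof of Theorem 2(a).* Choose $t<\kappa<\tau$ with $r_t<r_\tau+\varepsilon/3$. We use the algorithm of Section IV. The members of $\mathcal G$ are now required to have their $w_a$ in the given interval, $n^{-3}$ apart, and with discrepancy at most $n^{2/3}$ from $n$ times the uniform density. Whp $\theta$ and $\theta'$ then satisfy (11) with $\delta=e^{-cn\ln n}$. Both have separation at least $n^{-4}$ and discrepancy $O(n^{2/3})$.

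Let $Q$ be the monic polynomial in $y$ whose zeros are the $y'_b$ outside $[-r_t,r_t]$, together with the successive quantiles of $nh_t$ inside this interval. Its degree is $(t+o(1))n$, and its zeros have discrepancy $O(n^{2/3})$ from $nh_t$. By (16), $|Q|\le e^{n\phi_t+o(n)}$ at every $y'_b$.

The polynomial $wQ^2$ is non-negative for $w>0$, has degree at most $K$, and has norm at most $C^n$. So (12) shows that $|Q|\le e^{n\phi_t+o(n)}$ at every true point $y_a$ as well.

Now let $|y_a|\ge r_\tau+\varepsilon/2$, so that $\Phi_t(y_a)\ge\phi_t+c$. At most one zero of $Q$ lies within $n^{-5}$ of $y_a$. Comparison with (16) forces a zero $y'_b$ with $|y'_b-y_a|\le e^{-cn}$.

It remains to compare the abundances. Put $Q_b=Q/(y-y'_b)$ and apply (12) to $f=wQ_b^2/Q_b(y'_b)^2$. By (16), $|Q_b(y'_b)|\ge e^{n(\phi_t+c)}$, so the sum over $\theta'$ equals $u'_b+O(e^{-cn})$. By separation, $Q_b(y_a)/Q_b(y'_b)=1+O(e^{-cn})$, so the sum over $\theta$ is at least $u_a-O(e^{-cn})$. Thus $u_a\le u'_b+O(e^{-cn})$.

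If $|y_a|\ge r_\tau+\varepsilon$, the same argument applies to $y'_b$ with $\theta$ and $\theta'$ exchanged, and gives the reverse inequality. The two configurations have the same total $U$, so type $a$ is resolved to accuracy $e^{-cn}$. ∎

*Proof of Theorem 2(b).* Choose $t<1$, $\beta<1$ and $\kappa$ with $\tau<\kappa<\beta t$ and $r_t>r_\tau-\varepsilon$. As in Section III, we take the $\hat u_b$ to be smooth functions of $\mathbf m$, and $\rho=Ce^{-\ln^4n}$.

Divide $[-1,1]$ into equal cells of length of order $(\ln^2n)/n$. Let $\mathcal E$ be the event that the $y_a$ are $n^{-3}$ apart and that every cell holds at least $(1+\beta)/2$ times its expected number of points. By Chernoff's bound, $\mathcal E$ holds whp.

On $\mathcal E$, we can choose a multiset $S$ of the $y_a$, each used at most twice, with discrepancy $O(\ln^2n)$ from $2\beta nh_t$. To do so, round the cumulative target down at each cell boundary. Each cell has enough points because $h_t\le\frac12$.

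Fix a type with $|y_a|\le r_t$, and adjust $S$ so that $y_a$ occurs exactly once. Then $|S|\ge K+2$, so the divided difference on $S$,
$$f[S]=\sum_b\big[A_bf(y_b)+B_bf'(y_b)\big],$$
annihilates all polynomials of degree at most $K$. Write $R_b=\prod_{z\in S,\,z\ne y_b}(y_b-z)^{-1}$. At a simple node, $A_b=R_b$ and $B_b=0$. At a double node, $B_b=R_b$ and $A_b=-R_b\sum_{z\ne y_b}(y_b-z)^{-1}$. By (16),
$$\ln|R_b|=-2\beta n\,\Phi_t(y_b)+O(\ln^3n).$$
Since $\Phi_t$ is minimal at $y_a$, all coefficients are at most $e^{C\ln^3n}|A_a|$. Dividing by $A_a$ gives a vector $j\in J_K^\perp$ with $\dot s_a=1$, $\dot w_a=0$ and $|j|\le e^{C\ln^3n}$.

For any tangent vector, $\dot u_a$ is the scalar product of its encoding with $g_a=w_ae_{a0}+K^{-1}e_{a1}$. Let $V^a$ be the field encoded by $\Pi_Kg_a$. It leaves $\mathbf m$ stationary, and along it $\dot u_a=|\Pi_Kg_a|^2\ge0$. On $\mathcal E\cap\{|y_a|\le r_t\}$, the vector $j$ gives
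$$|\Pi_Kg_a|\ge\langle g_a,j\rangle/|j|\ge e^{-C\ln^3n}.$$

Finally let $\psi(u)=\rho\sum_b\arctan((u-\hat u_b)/\rho)$. Then $|\psi|\le Cn\rho$ and $\psi'\ge0$, and $\psi'(u_a)\ge\frac12$ if type $a$ is resolved. Summing (6) over the $2n$ coordinates gives $\mathbb E[\dot u_a\psi'(u_a)]\le Cn^3\rho$. Therefore
$$\mathbb P\big(\mathcal E,\ |y_a|\le r_t,\ a\text{ is resolved}\big)\le e^{C\ln^3n}\rho=o(1/n).$$
A union bound over $a$ completes the proof. ∎

## VI. Outlook

For independent gamma-distributed expression levels, genes can stand in for samples when the aim is to find the mixing proportions. Equation (4) gives the exact asymptotic exchange rate. Each additional sample raises the number of resolvable types by one power of $\ln N/\ln\ln N$. At leading order, noise matters only through its presence and not through its size. The lower bounds cover every method, including exact posterior sampling with the correct prior, and involve no annealed approximation.

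These results are asymptotic, and (4) is not meant as a numerical prediction for a genome of realistic size. The algorithm is an exhaustive search and relies on the independence and the known shape of the expression distributions. We have not determined the threshold for known variances, or the analogue of the curve $1-\sqrt{1-\tau^2}$ for two or more samples.
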